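# Learning Ranking Depth Functions: Minimax Rates, Accuracy Thresholds and Local Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric-based depth of a ranking measures its average closeness to a random permutation of $n$ items. Goibert, Clémençon, Irurozki and Mozharovskyi showed that $N$ observations determine it uniformly, with an error of order $\sqrt{\log n!/N}$ relative to the diameter. We study how much of the term $\log n!$ is necessary. For the Cayley distance we improve their bound by a factor $\log n$ and prove that the minimax rate is $n^{-o(1)}\min(1,\sqrt{n/N})$, uniformly in $N$. At a fixed accuracy $\varepsilon$, the sample complexity has two sharp thresholds. It is bounded for $\varepsilon>1/4$ and of order $\log n$ for $1/6<\varepsilon<1/4$. For $\varepsilon<1/6$ it exceeds every power of $\log n$, but is $O(n^{1-2\varepsilon}\log n)$. These results come from reductions, in both directions, between ranking depths and locally decodable codes. For the smoothed depth survivor function, we remove $\log n!$ for every distance and obtain the minimax rate up to constants.

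## 1 Introduction

A consensus ranking summarizes a distribution $P$ on the symmetric group $\mathfrak S_n$ by one permutation (see *e.g.* [15]). The ranking depth of Goibert et al. [10] gives a finer description: it scores every permutation by its centrality, and so provides quantiles and central regions. It has since been used in voting theory [1]. Its statistical justification is Proposition 7 of [10], which bounds the errors of the empirical depth and of a smoothed depth survivor function. Both bounds contain the term $\log n!$, and they are uninformative unless $N$ is at least of order $n\log n$.

This article examines when that term can be reduced. Section 2 recalls the framework and what standard arguments give. They settle the Kendall, Spearman and Hamming distances, but not the Cayley distance, for which we know of no earlier improvement on [10]. Section 3 treats this distance, and bi-invariant distances in general. Section 4 deals with the survivor and quantile functions, and Section 5 with consequences for medians and codes.

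Our contributions are the following.

- We prove a new uniform bound for every bi-invariant distance. For the Cayley depth it gains a factor $\log n$ over [10], and it shows that polynomially fewer than $n$ observations suffice for any fixed accuracy.
- We determine the minimax rate of the Cayley depth up to a factor $n^{o(1)}$, for all sample sizes.
- We show that its sample complexity changes order exactly at the accuracies $1/4$ and $1/6$.
- For every distance, we prove a bound on the smoothed survivor function that has no $\log n!$ term and is optimal in both $N$ and the bandwidth.

The factor $n^{o(1)}$ is not determined here. We show that making the lower bound tight up to logarithms would produce locally decodable codes that, to our knowledge, are not known to exist. The uniform rate for the Ulam distance is not studied.

## 2 Background and Preliminaries

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants, which may change from line to line and are absolute unless stated otherwise. A permutation $\tau$ has $\kappa_\ell(\tau)$ cycles of length $\ell$ and $\mathrm{cyc}(\tau)$ cycles in all. All proofs are in the Supplementary Material.

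### 2.1 Metric-based Ranking Depths

Let $d$ be a distance on $\mathfrak S_n$ with diameter $\Delta$. Let $\Sigma,\Sigma_1,\dots,\Sigma_N$ be independent with law $P$, and let $\widehat P_N$ be the empirical law of $\Sigma_1,\dots,\Sigma_N$. The depth and the empirical depth are
$$D_P(\sigma)=\Delta-\mathbb E\,d(\sigma,\Sigma),\qquad \widehat D_N=D_{\widehat P_N}.$$

**Definition 1** (Minimax risk and sample complexity). We set
$$\mathcal M_d(n,N)=\frac1\Delta\inf_{\widetilde D}\sup_P\mathbb E\|\widetilde D-D_P\|_\infty,\qquad N_d(n,\varepsilon)=\min\{N\ge1:\mathcal M_d(n,N)\le\varepsilon\}.$$
The infimum is over all estimators based on $N$ observations, whether or not they are depth functions.

A distance is *bi-invariant* if it is invariant under both left and right multiplication. The basic example is the Cayley distance $d_{\rm Cay}(\sigma,\pi)=n-\mathrm{cyc}(\pi^{-1}\sigma)$, the least number of transpositions that turn $\sigma$ into $\pi$. Its diameter is $n-1$.

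The depth survivor function is $S_P(u)=\mathbb P\{D_P(\Sigma)\ge u\}$. With $m=\lfloor N/2\rfloor$, the estimator of [10] is
$$\widehat S_N(u)=\frac1{N-m}\sum_{i>m}\mathbb I\{\widehat D_m(\Sigma_i)\ge u\}.$$
Both functions are smoothed by convolution with $K_h=h^{-1}K(\cdot/h)$, where $K$ is a bounded probability density and $h>0$.

### 2.2 Known Learning Rate Bounds

Proposition 7 of [10] states that each of the following holds with probability at least $1-\delta$:
$$\|\widehat D_N-D_P\|_\infty\le\Delta\sqrt{\frac{\log(2\,n!/\delta)}{2N}},\tag{1}$$
$$\sup_{u\ge0}|K_h*(\widehat S_N-S_P)(u)|\le\sqrt{\frac{\log(4/\delta)}{2N}}+\Delta\sqrt{\frac{\log(4\,n!/\delta)}{2N}}.\tag{2}$$
The proof of (2) in [10] produces a factor of order $1/h$ in the last term, which the statement omits. Theorem 6 shows that such a factor is needed.

A distance has *negative type* if $d(\sigma,\pi)=\|\varphi(\sigma)-\varphi(\pi)\|_2^2$ for some map $\varphi$ into a Euclidean space. This holds for the Kendall $\tau$, Spearman $\rho$, footrule and Hamming distances.

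**Proposition 1** (Negative type). *If $d$ has negative type, then $\mathbb E\|\widehat D_N-D_P\|_\infty\le2\Delta/\sqrt N$, and $\mathcal M_d(n,N)$ is of order $1/\sqrt N$.*

We claim no novelty for this proposition. It is the usual mean-embedding argument (see [17]), and the Kendall case is essentially in [15]. Related sampling guarantees in $\ell_1$ and $\ell_2$ appear in [6, 7].

### 2.3 Locally Decodable Codes

A locally decodable code allows each bit of a message to be recovered from a few symbols of a corrupted codeword [12, 23]. Briët, Dvir and Gopi [5] related these codes to failures of the uniform law of large numbers for smooth functions on the hypercube. Theirs is the closest earlier work to ours. We establish such a relation for one classical distance, with an encoding that loses nothing in the leading constant. The thresholds in Theorem 5 depend on this.

We also borrow the following ideas.

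- Verbin and Yu [21] used lifts of cycles to encode parities, in order to prove communication lower bounds for cycle counting. Lemma 9 is a weighted version over a finite field.
- The random subsampling in Lemma 10 follows Katz and Trevisan [12].
- Our treatment of 2-cycles is modeled on the matrix proofs of the two-query lower bound [13, 4].
- Our codes are Hadamard codes, Reed–Muller codes, and matching vector codes [22, 9] built from the set systems of [3, 11].

## 3 Learning the Depth Function

### 3.1 Generalization - Upper Bounds

Right-invariance, which is the assumption used in [10] for the invariance axiom, does not allow any improvement of (1).

**Proposition 2** (Worst-case distance). *For every sufficiently large $n$, there is a right-invariant distance with $\mathcal M_d(n,N)\ge c\min(1,\sqrt{\log n!/N})$ for all $N$.*

Under bi-invariance, the distance is approximately determined by short cycles, and these can be counted from a small part of $\sigma$.

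**Theorem 3** (Bi-invariant distances). *Let $d$ be bi-invariant, and let $\lambda$ be the distance from a transposition to the identity. For all $P$ and $N\ge1$,*
$$\mathbb E\|\widehat D_N-D_P\|_\infty\le\frac{C\lambda n}{\log n}\log\left(1+\sqrt{\frac{n\log n}N}\right).$$
*With probability at least $1-\delta$, the error exceeds this bound by at most $\Delta\sqrt{\log(1/\delta)/(2N)}$.*

For the Cayley distance $\lambda=1$, so the relative error is $O(\sqrt{n/(N\log n)})$. This is smaller than (1) by a factor of order $\log n$. Moreover, the relative error tends to zero as soon as $N\ge n^{1-o(1)}$, whereas (1) exceeds the diameter whenever $N\le\frac12\log n!$. The same gains hold for every bi-invariant distance with $\lambda n=O(\Delta)$.

### 3.2 The Cayley Depth - Minimax Rate

**Theorem 4** (Minimax rate). *The following assertions hold.*

*(i) For all sufficiently large $n$ and all $N\ge1$,*
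$$e^{-C\sqrt{\log n\log\log n}}\min\left(1,\sqrt{\frac nN}\right)\le\mathcal M_{\rm Cay}(n,N)\le\frac C{\log n}\log\left(1+\sqrt{\frac{n\log n}N}\right).$$
*In particular, $\mathcal M_{\rm Cay}(n,N)=n^{-o(1)}\min(1,\sqrt{n/N})$ uniformly in $N$, and the empirical depth attains this rate.*

*(ii) Fix $\theta\in(0,1)$ and $b>1/(1-\theta)$. For all sufficiently large $n$ and all $N\le n^\theta$, we have $\mathcal M_{\rm Cay}(n,N)\ge c(\log n)^{-b}$.*

The Cayley and Hamming distances are within a factor 2 of each other. Nevertheless, for large $N$, their minimax risks differ by a factor $n^{1/2-o(1)}$.

### 3.3 The Cayley Depth - Accuracy Thresholds

**Theorem 5** (Thresholds). *Fix $\varepsilon>0$ and let $n\to\infty$. With constants depending only on $\varepsilon$:*

*(i) if $\varepsilon>1/4$, then $N_{\rm Cay}(n,\varepsilon)=O(1)$;*

*(ii) if $1/6<\varepsilon<1/4$, then $N_{\rm Cay}(n,\varepsilon)=\Theta(\log n)$;*

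*(iii) if $\varepsilon<1/6$, then*
$$\exp\left(c\,\frac{(\log\log n)^2}{\log\log\log n}\right)\le N_{\rm Cay}(n,\varepsilon)\le C\,n^{1-2\varepsilon}\log n.$$

The upper bounds are attained by the truncated estimators
$$\widetilde D^{(k)}(\sigma)=\frac1N\sum_{i=1}^N\sum_{\ell\le k}\kappa_\ell(\Sigma_i^{-1}\sigma)+\frac n{2(k+1)}-1,\tag{3}$$
whose bias is at most $n/(2k+2)$. An accuracy below $1/4$ forces one to learn the 2-cycles, which can simulate two-query codes. An accuracy below $1/6$ forces one to learn the 3-cycles, which can simulate three-query codes. Section C strengthens the lower bound in (iii) using a recent preprint.

## 4 Learning the Survivor and Quantile Functions

The survivor function involves the depth only at typical observations. No uniformity over $\mathfrak S_n$ is therefore required.

**Theorem 6** (Survivor function). *Let $d$ be any distance, let $N\ge2$, and put $W=\int_{\mathbb R}|\widehat S_N-S_P|$.*

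*(i) With probability at least $1-\delta$,*
$$W\le\Delta\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt{\lfloor N/2\rfloor}}.$$
*Moreover, $\|K_h*(\widehat S_N-S_P)\|_\infty\le\|K\|_\infty W/h$ for all $h>0$.*

*(ii) The minimax risk for estimating $K_h*S_P$ in the supremum norm on $\mathbb R$ is of order $\min(1,\Delta/(h\sqrt N))$, with constants depending only on $K$.*

The quantity $W$ is also the $L^1(0,1)$ distance between the empirical and true depth quantile functions. Assertion (i) thus gives a nonasymptotic guarantee for quantiles without smoothing, whereas the guarantees in [10] are asymptotic.

## 5 Applications - Medians, Regions and Codes

### 5.1 Consensus Ranking and Depth Regions

Let $\eta$ be the high-probability bound of Theorem 3. On the event $\|\widehat D_N-D_P\|_\infty\le\eta$, every empirical median has ranking risk within $2\eta$ of the optimum, and
$$\{D_P\ge u+\eta\}\subset\{\widehat D_N\ge u\}\subset\{D_P\ge u-\eta\}\quad\text{for all }u.$$
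For fixed $\varepsilon,\delta$ and large $n$, it follows that $n^{1-c\varepsilon}$ observations give a Cayley consensus with excess risk at most $\varepsilon n$.

### 5.2 From Ranking Depths to Codes

Every lower bound for the Cayley depth yields a code.

**Proposition 7** (Converse). *Suppose that $\mathcal M_{\rm Cay}(n,N)\ge\varepsilon>0$. Then, for some $M\ge c\varepsilon^2N-1$, there is an encoding $\{0,1\}^M\to[n]^n$ with the following property. Each message bit can be recovered with probability at least $2/3$, using $C\varepsilon^{-3}$ adaptive queries, from any word that differs from the codeword in at most $c\varepsilon n$ positions.*

Suppose that the upper bound of Theorem 4 were tight at $N=n$, up to powers of $\log n$. We would then obtain adaptive codes with polylogarithmic query complexity, and with inverse polylogarithmic rate and error tolerance. We know of no such codes. The loss in Theorem 4(i) has the same form as the query complexity of the high-rate codes of [14].

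## Conclusion

The term $\log n!$ can always be removed from the bound on the survivor function. For the depth itself, the answer depends on the distance. The term disappears for distances of negative type, is necessary for some right-invariant distances, and becomes $n^{1-o(1)}$ for the Cayley distance. The exact subpolynomial factor remains open, as do the exact sample complexity below accuracy $1/6$ and the behavior at the two thresholds.

---

# Supplementary Material

## A Partition Codes - Three Examples

**Definition 2** (Partition code). Let $F$ be a finite field of characteristic $p$ and let $X$ be a finite set. A *$q$-query partition code with $M$ message bits* consists of:

- a word $w_x:X\to F$ for each $x\in\{0,1\}^M$;
- for each $s\in[M]$, a partition of $X$ into blocks of size $q$, and weights $\mu_s:X\to F\setminus\{0\}$.

We require that, for every $x$, every $s$ and every block $B$ of the $s$-th partition,
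$$\sum_{z\in B}\mu_s(z)w_x(z)=0\iff x_s=0.$$
The *size* of the code is $L=|X|\,|F|$.

**Example 1** (Hadamard code). Let $F=\mathbb F_p$, $X=\mathbb F_p^M\times\{0,1\}$ and $w_x(z,j)=\langle x,z\rangle$. The blocks for $s$ are $\{(z,0),(z+e_s,1)\}$, with weights $-1$ and $1$. Each block sum equals $x_s$. Thus $q=2$ and $L=2p^{M+1}$.

**Example 2** (Reed–Muller code). Let $F=\mathbb F_p$ and $X=\mathbb F_p^m$, with $m\ge2$. The homogeneous polynomials of degree $p-1$ in $m$ variables form a space of dimension
$$M=\binom{p+m-2}{m-1}\ge(p/m)^{m-1}.$$
Their individual degrees are less than $p$, so distinct polynomials define distinct functions on $X$. Hence there are points $v_1,\dots,v_M$, necessarily nonzero, at which their values can be prescribed freely. Choose $w_x$ in this space with $w_x(v_s)=x_s$ for all $s$.

The blocks for $s$ are the lines with direction $v_s$, and all weights are 1. The polynomial $t\mapsto w_x(z+tv_s)$ has degree at most $p-1$, and its coefficient of $t^{p-1}$ is $x_s$. The sum $\sum_{t\in\mathbb F_p}t^j$ equals $0$ for $0\le j<p-1$ and $-1$ for $j=p-1$. Each block sum is therefore $-x_s$. Thus $q=p$ and $L=p^{m+1}$.

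**Example 3** (Three queries in large characteristic). *For every prime $r\ge7$, there are a finite field of characteristic $p\ge r-1$ and a constant $C_r$ with the following property. For every integer $\nu\ge2$, there is a three-query partition code over this field with*
$$M\ge\nu^\nu,\qquad\log\log L\le C_r\sqrt\nu\log\nu.$$

The construction is Efremenko's [9]. His three-query code has characteristic 2, while the threshold $1/6$ requires arbitrarily large characteristic. We therefore supply another field and decoding identity.

*The field.* Put $\alpha=\mathrm i-1\in\mathbb Z[\mathrm i]$. The Gaussian integer $1+\alpha+\dots+\alpha^{r-1}$ has modulus at least $(2^{r/2}-1)/\sqrt5>1$, so it has a Gaussian prime factor $\mathfrak p$. Let $F=\mathbb Z[\mathrm i]/(\mathfrak p)$, and let $p$ be its characteristic. In $F$ we have $\alpha^r=1$.

If $\alpha=1$ in $F$, then both $r$ and $5=(\mathrm i-2)(-\mathrm i-2)$ vanish in $F$, which is impossible. So $\alpha$ has order $r$. Since $|F|\in\{p,p^2\}$, the prime $r$ divides $p^2-1$, and $p\ge r-1\ge6$. In particular $1+\mathrm i$ and $3+\mathrm i$, whose norms are 2 and 10, are nonzero in $F$.

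Using $\alpha^2=-2\mathrm i$, one checks the four cases of the identity
$$(1+\mathrm i)+\alpha^a\mathrm i^{2b}+\alpha^{2a}\mathrm i^{3b}=(3+\mathrm i)\,\mathbb I\{a=b=0\},\qquad a,b\in\{0,1\}.\tag{4}$$

*The matching vectors.* Index the message bits by the $\nu$-element subsets of $[\nu^2]$, so that $M=\binom{\nu^2}\nu\ge\nu^\nu$. Let $R_1$ and $R_2$ be the smallest powers of $r$ and of $2$, respectively, that exceed $\sqrt\nu$. For two such subsets $s,t$, put $y=\nu-|s\cap t|$ and
$$A(s,t)=1-\binom{y+R_1-1}{R_1-1},\qquad B(s,t)=\left(1-\binom{y+R_2-1}{R_2-1}\right)^2.$$
By Lucas's theorem,
$$A(s,t)\equiv\mathbb I\{R_1\nmid y\}\pmod r,\qquad B(s,t)\equiv\mathbb I\{R_2\nmid y\}\pmod4.$$
Since $R_1R_2>\nu\ge y$, both residues vanish exactly when $s=t$.

Both $A$ and $B$ are integer-valued polynomials in $|s\cap t|$ of degree at most $r\sqrt\nu$. They are thus integer combinations of the functions
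$$\binom{|s\cap t|}j=\sum_{|J|=j}\mathbb I\{J\subset s\}\,\mathbb I\{J\subset t\},\qquad j\le r\sqrt\nu.$$
Consequently there are vectors $u_t,v_s,v_s'\in\mathbb Z^H$, with $H\le(\nu^2+1)^{r\sqrt\nu}$, such that $\langle u_t,v_s\rangle=A(s,t)$ and $\langle u_t,v_s'\rangle=B(s,t)$.

*The code.* On $G=\mathbb Z_r^H\times\mathbb Z_4^H$, define the characters
$$\chi_t(z_1,z_2)=\alpha^{\langle u_t,z_1\rangle}\,\mathrm i^{\langle u_t,z_2\rangle}.$$
Let $X=\{0,1,2\}\times G$ and $w_x(j,z)=\sum_tx_t\chi_t(z)$. The blocks for $s$ are
$$\big\{(0,z),\ (1,z+(v_s,2v_s')),\ (2,z+(2v_s,3v_s'))\big\},\qquad z\in G,$$
with weights $1+\mathrm i$, $1$ and $1$. By (4), the block sum equals $(3+\mathrm i)\chi_s(z)x_s$, which vanishes exactly when $x_s=0$. Finally $L=3|F|(4r)^H$, which gives the stated bound. ∎

## B Technical Proofs

Besides the bounded differences inequality, we use four standard facts.

**(F1) Entropy bound** (symmetrization and Dudley's inequality; see [18]). Let $\mathcal F$ be a finite class of $[0,1]$-valued functions, and let $a\in(0,1]$. Suppose that, for every law $Q$ and every $t\in[a,1]$, the class is covered by $e^{\mathcal H(t)}$ balls of radius $t$ in $L^2(Q)$, where $\mathcal H\ge1$. Then
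$$\mathbb E\sup_{f\in\mathcal F}|(\widehat P_N-P)f|\le C\Big(a+N^{-1/2}\int_a^1\sqrt{\mathcal H(t)}\,dt\Big).$$

**(F2) Matrix series** [19, Theorem 4.1.1]. If $A_1,\dots,A_N$ are symmetric $J\times J$ matrices with $A_i^2=I$, and $\xi_i$ are independent uniform signs, then $\mathbb E\|\sum_i\xi_iA_i\|_{\rm op}\le\sqrt{2N\log(2J)}$.

**(F3) Discrete distributions** (a consequence of Assouad's lemma; see [20]). The minimax risk in total variation for a law on $M\ge2$ points is at least $c\min(1,\sqrt{M/N})$.

**(F4) Shattering** [16, Theorem 1]. A set is *$\gamma$-shattered* by $\mathcal F$ if there are levels $h_s$, one for each of its points, such that every pattern of conditions $f(s)\le h_s$ or $f(s)\ge h_s+\gamma$ is realized by some $f\in\mathcal F$. Let $v(\gamma)$ be the largest size of such a set. If the functions in $\mathcal F$ are bounded by 1, then for every $Q$ and $0<t<1$, the $L^2(Q)$ covering number at radius $t$ is at most $(2/t)^{Cv(ct)}$.

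### B.1 Three lemmas

We say that $d$ contains an *$(M,\Gamma)$-cube*, with $\Gamma>0$, if there are rankings $\pi_1,\dots,\pi_M$ and $(\sigma_x)_{x\in\{0,1\}^M}$, and a number $d_0$, such that $d(\sigma_x,\pi_s)=d_0+\Gamma x_s$ for all $x$ and $s$.

**Lemma 8** (Cubes). *If $d$ contains an $(M,\Gamma)$-cube with $M\ge2$, then*
$$\text{(a)}\quad\mathcal M_d(n,N)\ge\frac{c\,\Gamma}\Delta\min\Big(1,\sqrt{\frac MN}\Big),\qquad\text{(b)}\quad\mathcal M_d(n,N)\ge\frac\Gamma{2\Delta}\Big(1-3\sqrt{\frac NM}\Big).$$

*Proof.* The $\pi_s$ are distinct. For laws $P,P'$ supported on them, evaluation at the rankings $\sigma_x$ gives
$$\|D_P-D_{P'}\|_\infty\ge\Gamma\,\mathrm{TV}(P,P').\tag{5}$$

(a) Given an estimator $\widetilde D$, let $\widetilde P$ minimize $\|\widetilde D-D_{\widetilde P}\|_\infty$ among these laws. By (5), $\Gamma\,\mathrm{TV}(\widetilde P,P)\le2\|\widetilde D-D_P\|_\infty$. Apply (F3).

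(b) We may assume that $N\le M/9$. Put $t=\lceil\sqrt{NM}\rceil$, so that $N\le t\le2\sqrt{NM}\le M$. Draw a uniform $t$-element subset $T$ of $[M]$, and sample from the uniform law $P_T$ on $\{\pi_s:s\in T\}$. Given the sample, $T$ is uniform among the $t$-element sets that contain the set $O$ of observed indices.

Let $T'$ be a conditionally independent copy of $T$. Then
$$\mathbb E|T\cap T'|=\mathbb E\Big[|O|+\frac{(t-|O|)^2}{M-|O|}\Big]\le N+\frac{t^2}M.$$
The pairs $(\widetilde D,T)$ and $(\widetilde D,T')$ have the same law, and $\mathrm{TV}(P_T,P_{T'})=1-|T\cap T'|/t$. The triangle inequality and (5) give
$$2\,\mathbb E\|\widetilde D-D_{P_T}\|_\infty\ge\Gamma\Big(1-\frac Nt-\frac tM\Big)\ge\Gamma\Big(1-3\sqrt{\frac NM}\Big).\qquad∎$$

**Lemma 9** (From codes to rankings). *Suppose that there is a $q$-query partition code in characteristic $p$, with $M$ message bits and size $L\le n$. Then $d_{\rm Cay}$ contains an $(M,\Gamma)$-cube with*
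$$\Gamma=\Big\lfloor\frac nL\Big\rfloor\frac Lq\Big(1-\frac1p\Big)\ge\frac n{4q}.$$

*Proof.* Order each block of the $s$-th partition cyclically, and write $z^+$ for the successor of $z$. Define permutations of $X\times F$ by
$$\sigma_x(z,y)=(z,\,y+w_x(z)),\qquad\pi_s^{-1}(z,y)=\Big(z^+,\,\frac{\mu_s(z)}{\mu_s(z^+)}\,y\Big).$$
In the coordinate $y'=\mu_s(z)y$, the product $\pi_s^{-1}\sigma_x$ acts by
$$(z,y')\mapsto(z^+,\,y'+\mu_s(z)w_x(z)).$$
Its $q$-th power fixes $z$ and translates $y'$ by the block sum. Hence all its cycles have length $q$ if $x_s=0$, and length $qp$ if $x_s=1$. The number of cycles is $L/q$ in the first case and $L/(qp)$ in the second.

Place $\lfloor n/L\rfloor$ disjoint copies of this construction in $[n]$, and fix the remaining points. ∎

**Lemma 10** (Subsampling). *Let $k\ge1$ and $\rho\in(0,1]$, and let $\phi:\mathbb R^k\to\mathbb R$ be 1-Lipschitz for the $\ell_1$ norm. Put*
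$$g_\sigma(\pi)=\frac1n\,\phi\big(\kappa_1(\pi^{-1}\sigma),\dots,\kappa_k(\pi^{-1}\sigma)\big).$$
*For every law $Q$, the class $\{g_\sigma:\sigma\in\mathfrak S_n\}$ is covered by at most $n^{9\rho n}$ balls of radius $\sqrt{3k/(n\rho^k)}$ in $L^2(Q)$.*

*Proof.* Fix $\sigma$. Let $J\subset[n]$ contain each point independently with probability $\rho$. Let $\hat\kappa_\ell$ be $\rho^{-\ell}$ times the number of $\ell$-cycles of $\pi^{-1}\sigma$ contained in $J$. The function
$$\hat g(\pi)=\frac1n\,\phi(\hat\kappa_1,\dots,\hat\kappa_k)$$
is determined by the pair $(J,\sigma|_J)$.

Distinct cycles are disjoint. For fixed $\pi$ and $\ell\le k$, the variable $\hat\kappa_\ell$ therefore has mean $\kappa_\ell$ and variance at most $\rho^{-k}\kappa_\ell$. By the Cauchy–Schwarz inequality,
$$\mathbb E_J\big(\hat g(\pi)-g_\sigma(\pi)\big)^2\le\frac k{n^2}\sum_{\ell\le k}\rho^{-k}\kappa_\ell\le\frac k{n\rho^k}.$$
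Integrate over $Q$ and apply Markov's inequality twice. This gives a set $J$ with both $|J|\le3\rho n$ and $\|\hat g-g_\sigma\|_{L^2(Q)}^2\le3k/(n\rho^k)$.

The pair $(J,\sigma|_J)$ is then specified by at most $3\rho n$ elements of $[n]^2$. As $\sigma$ varies, there are at most $(n^2+1)^{3\rho n}\le n^{9\rho n}$ possibilities. ∎

### B.2 Proofs of Propositions 1 and 2 (negative type, worst-case distance)

*Proof of Proposition 1.* Translate $\varphi$ so that $\varphi(\mathrm{id})=0$, which gives $\|\varphi\|_2^2\le\Delta$. Expanding the square,
$$\|\widehat D_N-D_P\|_\infty\le\big|(\widehat P_N-P)\|\varphi\|_2^2\big|+2\sqrt\Delta\,\|(\widehat P_N-P)\varphi\|_2.$$
The first term has mean at most $\Delta/(2\sqrt N)$. Moreover,
$$\mathbb E\|(\widehat P_N-P)\varphi\|_2^2=\frac{\mathbb E\,d(\Sigma,\Sigma_1)}{2N}\le\frac\Delta{2N}.$$
The upper bound follows because $1/2+\sqrt2<2$. The lower bound follows from Le Cam's method applied to the two laws of Section B.6, whose depths differ by $\Delta/(8\sqrt N)$ at $\sigma_0$. ∎

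*Proof of Proposition 2.* Let $G$ be the subgroup that fixes $1$, $2$ and $3$, and put $M=\lfloor\frac12\log_2|G|\rfloor$. For large $n$, we have $M\ge c\log n!$ and $2^MM^2\le|G|$. Take distinct $\pi_1,\dots,\pi_M\in G$.

Choose the rankings $\sigma_x$ one at a time in the coset $(1\,2\,3)G$, so that all products $\sigma_x\pi_s^{-1}$ are distinct. This is possible because each earlier choice excludes at most $M^2$ elements. Let $A=\{\sigma_x\pi_s^{-1}:x_s=1\}$.

For $\sigma\ne\pi$, put $d(\sigma,\pi)=2$ if $\sigma\pi^{-1}\in A\cup A^{-1}$, and $d(\sigma,\pi)=1$ otherwise. This is a right-invariant distance. Since $A^{-1}$ lies in the different coset $(1\,3\,2)G$, we have $d(\sigma_x,\pi_s)=1+x_s$. Apply Lemma 8(a). ∎

### B.3 Proof of Theorem 3 (bi-invariant distances)

*Reduction to cycle counts.* By bi-invariance, $d(\sigma,\pi)=\lambda\Phi(\boldsymbol\kappa(\pi^{-1}\sigma))$ for some function $\Phi$ of the cycle type $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_n)$. Multiplication by a transposition changes $\Phi$ by at most 1. A transposition can merge any two cycles, or split a cycle into two of prescribed lengths.

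To pass from a type $\boldsymbol\kappa$ to a different type $\boldsymbol\kappa'$, keep $\min(\kappa_\ell,\kappa_\ell')$ cycles of each length $\ell$. Merge all the other cycles into one, and split that cycle as required. This uses $\|\boldsymbol\kappa-\boldsymbol\kappa'\|_1-2$ transpositions. Thus $\Phi$ is 1-Lipschitz for $\ell_1$, and it extends to a 1-Lipschitz function on $\mathbb R^n$.

*Entropy.* The functions $f_\sigma=d(\sigma,\cdot)/(\lambda n)$ take values in $[0,1]$. We claim that (F1) applies to them with
$$\mathcal H(t)=Cn^{1-t/6}\log n.$$
If $t<1/\log n$, or if $n$ is below an absolute constant, this follows from $\log n!\le n\log n$.

Otherwise, put $k=\lceil2/t\rceil\le3/t$ and $\rho=n^{-1/(2k)}$. There are at most $n/k$ cycles longer than $k$. Replacing $\kappa_\ell$ by $0$ for all $\ell>k$ therefore changes $f_\sigma$ by at most $1/k\le t/2$. Lemma 10 covers the truncated class with radius
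$$\sqrt{3k/\sqrt n}\le3\,t^{-1/2}n^{-1/4}\le t/2,$$
where the last step holds for large $n$ because $t\ge1/\log n$. The logarithm of the number of balls is at most $9n^{1-1/(2k)}\log n\le9n^{1-t/6}\log n$. This proves the claim.

*Integration.* Put $y=\sqrt{n\log n/N}$ and $a=12\log(1+y)/\log n$. If $a>1$, the bound is trivial. Otherwise,
$$\frac1{\sqrt N}\int_a^1\sqrt{n^{1-t/6}\log n}\,dt\le\frac{12\,y\,n^{-a/12}}{\log n}=\frac{12\,y}{(1+y)\log n}\le a.$$
So (F1) gives $\mathbb E\|\widehat D_N-D_P\|_\infty\le C\lambda na$.

Changing one observation changes the error by at most $\Delta/N$. The last assertion follows from the bounded differences inequality. ∎

### B.4 Proof of Theorem 4 (minimax rate)

The upper bound is Theorem 3 with $\lambda=1$. Combined with $\log(1+y)\le y$ and the trivial bound 1, it is at most $C\min(1,\sqrt{n/N})$.

For the lower bounds, Example 2 and Lemmas 8(a) and 9 show that, for every prime $p$ and every $m\ge2$ with $p^{m+1}\le n$,
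$$\mathcal M_{\rm Cay}(n,N)\ge\frac cp\min\Big(1,\sqrt{\frac MN}\Big),\qquad M\ge(p/m)^{m-1}.\tag{6}$$

(i) Put $\Lambda=\sqrt{\log n\log\log n}$ and $m=\lceil\sqrt{\log n/\log\log n}\rceil$. By Bertrand's postulate, there is a prime $p$ between $\frac12n^{1/(m+1)}$ and $n^{1/(m+1)}$. Then $\log p\le\Lambda$ and $m\log m\le C\Lambda$, so
$$M\ge\frac n{2^{m+1}p^2m^m}\ge ne^{-C\Lambda}.$$
Substitute these bounds into (6).

(ii) Take a prime $p$ between $(\log n)^b$ and $2(\log n)^b$, and put $m=\lfloor\log n/\log p\rfloor-1$. Then $p^{m+1}\le n$, $p^{m-1}\ge n/p^3$ and $m\le\log n\le p^{1/b}$. Hence $M\ge(n/p^3)^{1-1/b}$. This is at least $n^\theta$ for large $n$, since $1-1/b>\theta$. Apply (6). ∎

### B.5 Proof of Theorem 5 (thresholds)

*Upper bounds.* We have $D_P(\sigma)=\mathbb E\,\mathrm{cyc}(\Sigma^{-1}\sigma)-1$, and the number of cycles longer than $k$ lies in $[0,n/(k+1)]$. Put $g^{(k)}_\sigma(\pi)=n^{-1}\sum_{\ell\le k}\kappa_\ell(\pi^{-1}\sigma)$. The estimator (3) gives
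$$\mathcal M_{\rm Cay}(n,N)\le\frac n{n-1}\Big(\frac1{2k+2}+E_k\Big),\qquad E_k=\sup_P\mathbb E\sup_\sigma\big|(\widehat P_N-P)g^{(k)}_\sigma\big|.\tag{7}$$
Let $e_\sigma\in\mathbb R^{[n]^2}$ be the indicator of the graph $\{(j,\sigma(j)):j\in[n]\}$, so that $\|e_\sigma\|_2^2=n$.

*Case $k=1$.* Since $\kappa_1(\pi^{-1}\sigma)=\langle e_\sigma,e_\pi\rangle$ and $\mathbb E\|(\widehat P_N-P)e\|_2^2\le n/N$, we get $E_1\le N^{-1/2}$. With (7), this proves (i).

*Case $k=2$.* Let $A_\pi$ be the permutation matrix of the involution $(j,l)\mapsto(\pi^{-1}(l),\pi(j))$ of $[n]^2$. It is symmetric, its square is the identity, and
$$\langle e_\sigma,A_\pi e_\sigma\rangle=\#\{j:\sigma\pi^{-1}\sigma(j)=\pi(j)\}=(\kappa_1+2\kappa_2)(\pi^{-1}\sigma).$$
By symmetrization and (F2),
$$\mathbb E\|(\widehat P_N-P)A\|_{\rm op}\le2\sqrt{2\log(2n^2)/N}.$$
Writing $\kappa_1+\kappa_2=\frac12\kappa_1+\frac12(\kappa_1+2\kappa_2)$, we obtain $E_2\le C\sqrt{\log n/N}$. With (7), this proves the upper bound in (ii).

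*General case.* For $\varepsilon<1/6$, put $k=\lfloor1/(2\varepsilon)\rfloor$. Then $1/(2k+2)<\varepsilon$ and $1/k\ge2\varepsilon$. Fix a constant $U\ge3k$, and apply Lemma 10 for $n\ge U$ with $\rho=(U/n)^{1/k}$. By (F1) with $a=\sqrt{3k/U}$,
$$E_k\le C\sqrt{3k/U}+C\sqrt{U^{1/k}n^{1-1/k}\log n/N}.$$
Choose $U$ large in terms of $\varepsilon$, and then $N$ a large multiple of $n^{1-1/k}\log n$. The right side of (7) is then at most $\varepsilon$ for large $n$. This proves the upper bound in (iii).

*Lower bounds.* Suppose that we have $q$-query partition codes in characteristic $p$, with $M\to\infty$ and $L=o(n)$. By Lemmas 8(b) and 9, for $N\le M/9$,
$$\mathcal M_{\rm Cay}(n,N)\ge(1-o(1))\,\frac{1-1/p}{2q}\Big(1-3\sqrt{\frac NM}\Big).\tag{8}$$
If $\varepsilon<1/(2q)$ and $p$ is large enough in terms of $\varepsilon$ and $q$, it follows that $N_{\rm Cay}(n,\varepsilon)\ge c_\varepsilon M$ for large $n$.

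For $\varepsilon<1/4$, fix such a prime $p$ and use Example 1 with $M=\lfloor\log n/(2\log p)\rfloor$. Then $L\le2p\sqrt n=o(n)$, and the lower bound in (ii) follows.

For $\varepsilon<1/6$, use Example 3 with a fixed large prime $r$ and
$$\nu=\big\lfloor\beta\,(\log\log n/\log\log\log n)^2\big\rfloor.$$
If $\beta>0$ is small enough in terms of $r$, then $\log\log L\le\frac12\log\log n$ for large $n$, so $L=o(n)$. Finally,
$$\log M\ge\nu\log\nu\ge c_\varepsilon\frac{(\log\log n)^2}{\log\log\log n}.$$
This proves the lower bound in (iii). ∎

### B.6 Proof of Theorem 6 (survivor function)

(i) Let $m=\lfloor N/2\rfloor$, and define $S^\circ$ like $\widehat S_N$, with $D_P$ in place of $\widehat D_m$. Then
$$\int|\widehat S_N-S^\circ|\le\frac1{N-m}\sum_{i>m}|\widehat D_m(\Sigma_i)-D_P(\Sigma_i)|.$$
Conditioning on $\Sigma_i$ shows that each summand has mean at most $\Delta/(2\sqrt m)$. Next, $S^\circ-S_P$ vanishes outside $[0,\Delta]$, and its absolute value has mean at most $1/(2\sqrt m)$ at every point. Hence $\mathbb EW\le\Delta/\sqrt m$.

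Changing $\Sigma_i$ changes $W$ by at most $\Delta/m$ if $i\le m$, and by at most $\Delta/(N-m)$ if $i>m$. The squares of these bounds sum to at most $2\Delta^2/m$. The bounded differences inequality gives the bound on $W$. The second assertion is the inequality $\|K_h*f\|_\infty\le\|K_h\|_\infty\|f\|_1$.

(ii) The upper bound follows from $\mathbb EW\le\Delta/\sqrt m$ and the trivial bound 1.

For the lower bound, take $\sigma_0,\sigma_1$ at distance $\Delta$, and let $P_a=a\delta_{\sigma_0}+(1-a)\delta_{\sigma_1}$. Under $P_a$, the depths of these two rankings are $a\Delta$ and $(1-a)\Delta$. Put $a=3/4$, $t=1/(8\sqrt N)$ and $b=a+t$. Since
$$N\,\mathrm{KL}(P_b\,\|\,P_a)\le\frac{Nt^2}{a(1-a)}=\frac1{12},$$
Pinsker's inequality shows that the two sample laws are at total variation distance less than $1/2$.

Let $I=(a\Delta,b\Delta]$ and $I'=((1-b)\Delta,(1-a)\Delta]$, both of length $t\Delta$. Direct computation gives
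$$S_{P_b}-S_{P_a}\ge b\,\mathbb I_I-(1-b)\,\mathbb I_{I'}.$$
Put $\omega(y)=\sup_v\int_v^{v+y}K$. This function is nondecreasing and subadditive, so $\omega(y)\ge\frac12\omega(1)\min(1,y)$. Therefore
$$\|K_h*(S_{P_b}-S_{P_a})\|_\infty\ge(2b-1)\,\omega(t\Delta/h)\ge\frac{\omega(1)}4\min(1,t\Delta/h).$$
Le Cam's two-point method completes the proof. ∎

When $h=\Delta/\sqrt N$ and $N$ is large, this separation occurs near $u=3\Delta/4>0$, and it does not tend to zero. So (2) cannot hold for all $h$ without a factor depending on $h$.

### B.7 Proof of Proposition 7 (converse)

Consider the functions $f_\sigma(\pi)=\mathrm{cyc}(\pi^{-1}\sigma)/n$. Put $a=c_1\varepsilon$, where $c_1$ is a small absolute constant. Let $\gamma=ca$, with $c$ as in (F4), and let $M=v(\gamma)$. By (F4), we may apply (F1) with $\mathcal H(t)=1+CM\log(2/t)$. This gives
$$\varepsilon\le\mathcal M_{\rm Cay}(n,N)\le C\big(c_1\varepsilon+\sqrt{(1+M)/N}\big).$$
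Hence $M\ge c\varepsilon^2N-1$.

Let $\pi_1,\dots,\pi_M$ be $\gamma$-shattered, with levels $h_s$. Encode $x$ by a permutation $\sigma_x$ such that $f_{\sigma_x}(\pi_s)\le h_s$ when $x_s=0$, and $f_{\sigma_x}(\pi_s)\ge h_s+\gamma$ when $x_s=1$.

Suppose that a map $w:[n]\to[n]$ differs from $\sigma_x$ in at most $\gamma n/8$ positions, and put $k=\lceil8/\gamma\rceil$. The maps $\pi_s^{-1}w$ and $\pi_s^{-1}\sigma_x$ have the same cycles avoiding these positions. Each has at most $\gamma n/8$ other cycles, because the cycles of a map are disjoint. The permutation $\pi_s^{-1}\sigma_x$ also has at most $\gamma n/8$ cycles longer than $k$. So the number $Z$ of cycles of $\pi_s^{-1}w$ of length at most $k$ satisfies
$$|Z/n-f_{\sigma_x}(\pi_s)|\le\gamma/4.$$

We estimate $Z$ as in [8]. Start from a uniform point and follow $\pi_s^{-1}w$ for $k$ steps. Record $1/\ell$ if the first return to the starting point occurs at step $\ell\le k$, and $0$ otherwise. The recorded value lies in $[0,1]$ and has mean $Z/n$.

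The average of $O(\gamma^{-2})$ repetitions is within $\gamma/8$ of $Z/n$ with probability at least $2/3$. In that case, comparing it with $h_s+\gamma/2$ recovers $x_s$. The total number of queries is $O(\gamma^{-3})=O(\varepsilon^{-3})$. ∎

## C Further Results

Any better partition code improves our lower bounds through (8). We give one instance, which relies on a recent preprint. No result above depends on it.

In our notation, the structure theorem of Ball, Podolskii and Prior [2, Theorem 11 and Section 1] provides the following objects for every $m\ge16$:

- a prime $p>4m$, finite sets $\Omega,\Omega'$ and an integer $H$, with $\log|\Omega|+H\log p\le2^{O(\log^2m)}$;
- for each $s\in\{0,1\}^m$, a bijection $\beta_s:\Omega\to\Omega'$ and a map $\psi_s:\Omega\to\mathbb F_p^H$;
- for each $f:\{0,1\}^m\to\{0,1\}$, maps $a_f:\Omega'\to\mathbb F_p$ and $c_f:\Omega\to\mathbb F_p^H$.

They satisfy, for all $f$, $s$ and $\omega\in\Omega$,
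$$f(s)=a_f(\beta_s(\omega))+\langle c_f(\omega),\psi_s(\omega)\rangle.$$

Let $X$ be the disjoint union of $\Omega'\times\mathbb F_p^H$ and two copies of $\Omega\times\mathbb F_p^H$. Put $w_f(\omega',y)=a_f(\omega')$ on the first part, and $w_f(\omega,y)=\langle c_f(\omega),y\rangle$ on the other two. The blocks for $s$ are the triples
$$(\beta_s(\omega),y),\qquad(\omega,y+\psi_s(\omega)),\qquad(\omega,y),$$
with one point in each part and with weights $1$, $1$ and $-1$. They partition $X$, and each block sum equals $f(s)$.

This is a three-query partition code with $M=2^m$ and $\log\log L=O(\log^2m)$. Take $m=\lfloor\exp(c\sqrt{\log\log n})\rfloor$ with $c$ small, so that $L=o(n)$ and $p\to\infty$. By (8), for every fixed $\varepsilon<1/6$ and all sufficiently large $n$,
$$N_{\rm Cay}(n,\varepsilon)\ge\exp\Big(\exp\big(c\sqrt{\log\log n}\big)\Big).$$
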